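# Mass Is Not Damping: Energy Conservation Limits Zero-Shot Latent Adaptation in Contact-Free Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies conditioned on a learned dynamics latent are expected to cope with physical changes that training never varied, because different causes can have similar effects. Xu et al. (2026) call this *functional equivalence*, and their main instance is that unseen damping acts like extra mass. We prove two limits on this instance. Both concern fully actuated, contact-free robots in continuous time, whose training varies only conservative parameters such as masses and springs.

The first is a lower bound on steady-state tracking regret, valid for any encoder and any smooth policy that is near-optimal in training. If the latent stays near one training cluster, the regret under a small uniform damping shift is, to leading order, at least that of ignoring the shift. An example attains the bound up to third-order terms, and its regret falls to zero as the latent becomes *less* consistent.

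The second concerns prescribed, exciting motions with isotropic Gaussian torque noise. For a sufficiently large fixed number of negatives, every minimizer of the population InfoNCE loss is asymptotically blind to the shift. Its latent distributions with and without the shift merge in total variation as the window grows.

## 1 Introduction

A common way to make a robot adaptive is to randomize its physics during training, encode a window of recent experience into a latent vector, and condition the policy on that vector. Only a few parameters can be randomized, so it matters what happens when a different one changes at deployment.

Xu et al. (2026) address this question with Latent Dynamics Geometries (LDG), which trains the encoder contrastively. They give an upper bound on target regret that improves as the encoder becomes smoother and as its latent clusters become tighter. They also report that an encoder trained with fixed damping responds to unseen damping in an orderly way. Their explanation is that mass and damping both resist motion, so the encoder can place the new effect on the manifold it learned for mass. We ask how much transfer this mechanism can deliver when training succeeds.

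A point mass, $m\ddot q+c\dot q=u$, shows the difficulty. A change of mass alters the required force by a multiple of $\ddot q$, and a change of damping alters it by a multiple of $\dot q$. Over a cycle, $\oint\ddot q\,\dot q\,dt=0$. This classical identity does not settle the question for learned controllers. An encoder is nonlinear, it runs inside the feedback loop, and it may send unfamiliar windows to latents on which the policy was never trained.

We show that the objectives of LDG remove these freedoms. Uniformity leaves no unused region of the latent sphere, and consistency stops the latent from varying within a gait cycle. For tracking a periodic reference of root-mean-square speed $V$ under a small damping shift $\Delta$, we prove

$$\sqrt{\text{regret}}\ \ge\ |\Delta|V-L_\pi(2\delta_e+\eta)-\delta_{train}-O(\Delta^2).$$

Here $L_\pi$ is the smoothness of the policy, $\delta_e$ is the spread of the target latent, and $\delta_{train}$ is the training error. The term $\eta$ is small when the contrastive loss is nearly ideal. A controller that ignores the shift achieves $|\Delta|V+O(\Delta^2)$, and an example shows that the negative dependence on $\delta_e$ is real.

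We then prove that, on prescribed motions, InfoNCE minimizers discard the shift altogether. The tool is a Rao–Blackwell lemma for the finite-batch loss at fixed latent dimension. Finally, we characterize the forces to which these arguments apply.

These results do not contradict the experiments of Xu et al., whose robots make contact and whose training ranges include a torque scale. They show that resistance to motion cannot by itself account for the transfer. Section 5.2 describes a mechanism that can.

## 2 Related Work

**Dynamics Adaptation.** RMA (Kumar et al., 2021) and CaDM (Lee et al., 2020) infer a context from interaction histories. The closest work is that of Xu et al. (2026), from which we take the setting and the quantities $L_\pi$, $\delta_e$ and $\delta_{train}$. Their analysis gives only an upper bound. For world models, Liu et al. (2026) observe that directions absent from training preclude uniform transfer bounds, and Wang et al. (2026) note that an energy-conserving model cannot represent drag. We impose no physical structure on the encoder or the policy, and we bound closed-loop regret from below.

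**Minimizers of Contrastive Losses.** Wang and Isola (2020) split the large-batch InfoNCE loss into alignment and uniformity, and show that the uniform law minimizes the latter. Von Kügelgen et al. (2021) show that alignment with maximal entropy discards nuisance variables when the shared content is an exact function of each view. Lin and Mei (2025) show that encoders with small excess risk over unrestricted scores are approximately sufficient. We need the opposite inclusion: an optimal encoder keeps nothing *beyond* a sufficient statistic, outside an event controlled by its alignment loss.

**Energy Methods in Identification.** Robot dynamics are linear in the inertial parameters (Atkeson et al., 1986). The orthogonality of acceleration and velocity is used to identify inertia in servo drives (Awaya et al., 1992), and Gautier (1997) identifies robots from their power balance. Definition 2 below is Noether's (1918) identity. Misspecified posteriors are known to concentrate near a projection onto the model (Berk, 1966), and our tightness example is a form of classical parametric pumping. What is new here is the consequence of these ideas for arbitrary latent-conditioned policies and for InfoNCE minimizers.

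## 3 Preliminaries

Subscripts $S$ and $T$ refer to source and target. A *motion* is a $C^1$, piecewise $C^2$ path $q(t)\in\mathbb R^n$. Source robots are indexed by $\theta$ in a bounded set $\Theta\subset\mathbb R^k$ that contains the nominal value $0$. To perform a motion, robot $\theta$ needs the torque

$$\tau_\theta(q,\dot q,\ddot q)=\tau_0(q,\dot q,\ddot q)+Y(q,\dot q,\ddot q)\,\theta .$$

The functions $\tau_0$ and $Y$ are smooth and affine in $\ddot q$. The coefficient $M_\theta(q)$ of $\ddot q$ in $\tau_\theta$ is positive definite. Nominal damping is included in $\tau_0$.

A target robot needs the torque $\tau_\theta+F$, where $F(q,\dot q,\ddot q)$ is a locally bounded unmodeled force. A *uniform damping shift* is $F=\Delta\dot q$.

**Definition 1.** The source family is *conservative* if each column of $Y$ has the form $Y_j=\frac{d}{dt}\partial_{\dot q}L_j-\partial_qL_j$ for a smooth function $L_j(q,\dot q)$.

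Link masses, inertias, payloads, gravity and joint springs all enter in this way.

**Definition 2.** A smooth force $F$ is a *symmetry* of the source family if there is a smooth $Q(q,\dot q)\in\mathbb R^k$ such that $Y^\top F=\frac d{dt}Q$ along every motion.

Every uniform damping shift is a symmetry of every conservative family, by the energy identity

$$Y_j\cdot\dot q=\tfrac d{dt}\big(\dot q\cdot\partial_{\dot q}L_j-L_j\big).\tag{1}$$

The roles can be exchanged. If training varies only uniform damping, so that $Y=\dot q$, then every change of mass is a symmetry.

**Definition 3.** In a *tracking task*, the state $s$ consists of $(q,\dot q)$ and the phase of a clock. A commanded acceleration $\alpha(s)$ is given, and the cost in every domain is $|M_0(q)(\ddot q-\alpha(s))|^2$. The oracle for source robot $\theta$ is $\pi^*_\theta(s)=\tau_\theta(q,\dot q,\alpha(s))$.

**Definition 4.** A *steady state* of a policy $\pi$ in the target is a bounded stationary process $(s,\ddot q,z)$ that solves $\tau_0+F=\pi(s,z)$, where $z(t)\in\mathbb R^d$ is the latent. We write $\langle f,g\rangle=\mathbb E[f(0)\cdot g(0)]$ and $\|f\|^2=\langle f,f\rangle$. The target oracle has zero cost, so the *regret* is

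$$R=\|M_0(\ddot q-\alpha)\|^2 .$$

A periodic orbit with a uniformly random phase is a steady state.

**Definition 5.** A *prescribed-motion window* of length $H$ is a pair $w=(x,y)$. The motion $x$ on $[0,H]$ has a law that depends on neither $\theta$ nor $F$, as when a stiff servo enforces it. The torque record is

$$y(t)=\int_0^t(\tau_\theta+F)\,dt'+\sigma W_t,$$

where $W$ is an independent standard Brownian motion and $\sigma>0$. Source windows have $F=0$, and $\theta$ is drawn from a prior on $\Theta$.

**Definition 6.** A *spherical encoder* is a possibly randomized map from windows to the unit sphere of $\mathbb R^d$, with $d\ge2$. Let $z,z^+$ encode two independent source windows with the same $\theta$. Let $z_1,\dots,z_N$ encode source windows with independent parameters. With temperature $\lambda>0$ and $K(z,z')=e^{z\cdot z'/\lambda}$, the InfoNCE loss is $\mathcal L=\mathbb E\,\ell$, where

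$$\ell(z,z^+,z_{1:N})=-\log\frac{K(z,z^+)}{K(z,z^+)+\sum_jK(z,z_j)} .$$

The alignment loss is $\mathcal L_{align}=\mathbb E|z-z^+|^2$. For a law $\nu$ on the sphere, let $U_N(\nu)=\mathbb E\,\ell(z,z,z_{1:N})$, with $z,z_1,\dots,z_N$ drawn independently from $\nu$. The *gap* to the best perfectly aligned latent is $\mathcal G=\mathcal L-\min_\nu U_N(\nu)$.

For any encoder, the *centroid* $\mu(\theta)$ is its mean latent in source domain $\theta$.

## 4 Methods

### 4.1 A Regret Floor Under Unseen Forces

This subsection allows any encoder. We assume only that the policy is smooth and has learned the source tasks.

**Assumption 1.** On a compact set $\mathcal S$ containing the visited states, for all $z,z'$ and all $\theta\in\Theta$,

$$|\pi(s,z)-\pi(s,z')|\le L_\pi|z-z'|,\qquad |\pi(s,\mu(\theta))-\pi^*_\theta(s)|\le\delta_{train}.$$

These are versions, for deterministic policies, of the smoothness and training assumptions of Xu et al. Since $M_\theta$ is affine in $\theta$, there is a constant $b$ such that $(M_\theta-M_0)M_0^{-1}$ has operator norm at most $b|\theta|$ on $\mathcal S$. For a steady state, define

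$$a=\min_{|v|=1}\|Yv\|,\qquad \delta=\inf_{\theta\in\Theta}\|z-\mu(\theta)\|,\qquad \delta_e=\|z-\mathbb Ez\|.$$

Thus $a$ measures excitation, and $\delta_e$ is the root-mean-square form of their consistency radius.

**Theorem 1 (Regret Floor).** *Let Assumption 1 hold. If $F$ is a symmetry of the source family, every steady state with $a>0$ satisfies*

$$\sqrt R\ \ge\ \frac{\|F\|}{\sqrt{1+b^2\|F\|^2/a^2}}-L_\pi\delta-\delta_{train}.\tag{2}$$

*If the family is conservative and $F$ is arbitrary, every steady state with $\|\dot q\|>0$ satisfies*

$$\Big(1+b\sup_{\Theta}|\theta|\Big)\sqrt R\ \ge\ \frac{|\langle F,\dot q\rangle|}{\|\dot q\|}-L_\pi\delta-\delta_{train}.\tag{3}$$

*Every steady state of the controller $\pi_0^*$, which ignores the shift, has $\sqrt R=\|F\|$.*

The proof is in Appendix A.1. A nearly constant latent selects the controller of one source robot. In a conservative family, that controller adds a force which does no net work when the command is followed, so it cannot replace dissipated energy. Inequality (3) therefore also covers dry friction and damping that differs between joints.

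The norms in (2) depend on the run. The next statement compares different controllers on a common scale.

**Corollary 1.** *Let the family be conservative and $F=\Delta\dot q$. Let $q^*$ be a smooth periodic reference with $\oint Y^\top Y\,dt\succ0$, and set $V=\|\dot q^*\|$. Let $\alpha=\ddot q^*+k_d(\dot q^*-\dot q)+k_p(q^*-q)$ with $k_d,k_p>0$. There are $C,\Delta_0>0$, depending only on the family, the task and $\mathcal S$, with the following property. For $|\Delta|\le\Delta_0$, every steady state under Assumption 1 satisfies*

$$\sqrt R\ \ge\ |\Delta|V-L_\pi\delta-\delta_{train}-C\Delta^2,$$

*while every steady state of $\pi^*_0$ in $\mathcal S$ satisfies $\sqrt R\le|\Delta|V+C\Delta^2$.*

An encoder might escape this bound by sending target windows far from all source centroids. A small contrastive loss rules that out.

**Proposition 1.** *For every $\eta>0$ there are $N_1$ and $g_1>0$, depending only on $\eta,d,\lambda$, with the following property. If $N\ge N_1$, every spherical encoder with $\mathcal G\le g_1$ has $\delta\le2\delta_e+\eta$ in every steady state.*

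The proof is in Appendix A.2. Together with Corollary 1, it gives the bound displayed in the introduction.

### 4.2 What Contrastive Learning Discards

We now ask whether an optimal encoder registers the shift at all. No reward is involved.

**Assumption 2.** The prior has a density on $\mathbb R^k$. Along the prescribed motions, $(q,\dot q,\ddot q)$ stays in a compact set that does not depend on $H$. For some $\kappa>0$ and all large $H$, they satisfy $\Gamma:=\int_0^HY^\top Y\,dt\succeq\kappa HI$.

Draw $\theta$ from the prior, and let $z_S$ and $z_T$ be the latents of a source window and a target window. Taking suprema over the prescribed motions, define

$$B_H=\sup_x\Big|\int_0^HY^\top F\,dt\Big|,\qquad J_H=\sup_x\frac1{\sigma^2}\int_0^H|F|^2dt,\qquad \chi_H=\mathcal L_{align}+\frac{B_H}{2\sigma\sqrt{\kappa H}}.$$

**Theorem 2 (Blindness of Optimal Encoders).** *There are positive constants $N_0,\varepsilon_0,C$, depending only on $d$ and $\lambda$, such that the following hold under Assumption 2 for each fixed $N\ge N_0$.*

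1. *Minimizers of $\mathcal L$ exist, and their alignment loss tends to zero as $H\to\infty$.*
2. *For all large $H$, every minimizer and every $F$ satisfy*
$$D_{TV}\big(\mathrm{Law}(\theta,x,z_S),\ \mathrm{Law}(\theta,x,z_T)\big)\le\chi_H .$$
*If $F$ is a symmetry, then $B_H$ is bounded and $\chi_H\to0$.*
3. *For all large $H$, every encoder within $\varepsilon\le\varepsilon_0$ of the minimum admits a coupling, with common $(\theta,x)$, such that $\mathbb E|z_S-z_T|\le2\chi_H+C\sqrt{\varepsilon e^{J_H}}$.*

The proof is in Appendices A.3 and A.4. For a conservative family, it follows that no test based on the optimal latent detects a uniform damping shift better than chance in the limit. This holds for shifts of any fixed size, and even for a test that knows $\theta$ and the motion. Xu et al. value InfoNCE for suppressing nuisance variables, and here unseen damping is one of them.

**Remark 1.** The windows themselves do reveal the shift. Suppose $F$ is a symmetry and $\int_0^H|F|^2dt\ge cH$ for some $c>0$. Given $(\theta,x)$, the statistic $\int F\cdot(dy-\tau_0dt)$ is Gaussian with variance $\sigma^2\int|F|^2$. Its mean is $O(1)$ in the source and $\int|F|^2+O(1)$ in the target, so a threshold test has error $e^{-\Omega(H)}$.

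Changing an encoder on the windows flagged by this test changes $\mathcal L$ by only $e^{-\Omega(H)}$. An exponential factor in part 3 is therefore unavoidable. Theorem 1 continues to apply to such modified encoders.

### 4.3 Which Forces Are Hidden

Theorem 2 also describes the functional equivalence that does occur. Along a fixed periodic gait, let

$$\beta=\Big(\oint Y^\top Y\,dt\Big)^{-1}\oint Y^\top F\,dt .$$

The force $F-Y\beta$ has bounded $B_H$, and $\tau_{\theta-\beta}+F=\tau_\theta+(F-Y\beta)$. Thus an optimal encoder asymptotically represents the target robot $(\theta-\beta,F)$ as the source robot $\theta$. Functional equivalence is a least-squares projection, and the next theorem says when that projection always vanishes.

**Theorem 3 (Hidden Forces).**

1. *A smooth force $F$ satisfies $\oint Y^\top F\,dt=0$ along every periodic motion if and only if it is a symmetry.*
2. *Let $n\ge2$. Suppose the family is conservative and the span of its columns contains all constant loads and all linear spring forces $Aq$ with $A$ symmetric. Then its only symmetries of the form $F(q,\dot q)$ are the uniform damping shifts.*

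The proof is in Appendix A.5. For $n\ge2$, uniform damping is thus the only smooth state-dependent force hidden from every conservative family.

## 5 Examples

### 5.1 Trading Consistency for Regret

The upper bound of Xu et al. increases with $\delta_e$, whereas our lower bound decreases with it. The decrease is attained.

**Theorem 4 (Tightness).** *There are a planar family that varies only inertia and a tracking task with the following property. For every $\Delta\in(0,\frac12]$, $\rho\in[0,1]$ and $H>0$, there are a policy and an encoder of noise-free closed-loop windows into $\mathbb R^2$ such that:*

1. *on the source robots' reference orbits, the latent is exactly $\theta$, and $\delta_{train}=0$;*
2. *under $F=\Delta\dot q$ there is a periodic steady state on which, taking $\mathcal S$ to be its orbit,*
$$L_\pi\delta=L_\pi\delta_e=\rho\|F\|,\qquad \sqrt R=(1-\rho)\|F\|.$$

*The two sides of (2) differ by at most $\Delta^3/2$.*

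The proof is in Appendix A.6. At each instant the latent is a legitimate source centroid, but it rotates at twice the gait frequency. The controller thereby pumps energy into the motion, as a child does on a swing. Mass can imitate damping, but only if the inferred mass oscillates.

### 5.2 Randomizing Torque Restores the Equivalence

The restriction to conservative families cannot be dropped. Consider a robot

$$m\,\tau^\circ(q,\dot q,\ddot q)+c\,\dot q=\gamma u,$$

where $m$ scales all inertial and gravitational forces and $\gamma$ is the torque scale. Multiplying by $c_0/c$ shows that $(m,c,\gamma)$ and $(mc_0/c,\ c_0,\ \gamma c_0/c)$ have identical dynamics.

If training varies both $m$ and $\gamma$ at fixed damping $c_0$, a range of unseen damping values is therefore exactly in distribution. For such a robot at nominal mass and torque, the training ranges of Xu et al. would cover $c/c_0\in(2/3,2]$. Under this equivalence, more damping corresponds to a *lighter* and weaker robot.

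## 6 Conclusion

For the robots studied here, energy conservation separates the conservative parameters varied in training from unseen damping. A smooth, source-optimal policy whose latent stays near one training cluster gains nothing to leading order. On prescribed motions, an optimal contrastive encoder does not register the shift. Transfer becomes possible when the latent oscillates, or when training includes a non-conservative parameter such as torque scale.

The two main theorems use different data models. We have not shown that InfoNCE minimizers remain consistent in closed loop, so small $\delta_e$ is a hypothesis, as it is for Xu et al. Theorem 2 treats the contrastive loss alone, without LDG's reconstruction and reinforcement learning terms. Impacts and sliding contacts break the energy balance, and we leave them open. Repeating the damping experiment of Xu et al. with and without torque randomization would help separate these mechanisms.

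## A Proofs of Lemmas and Theorems

### A.1 Regret Floor

**Proof of Theorem 1.** Let $X$ be any symmetry, with associated function $Q$. By stationarity,

$$\mathbb E[Y^\top X]=\mathbb E\int_0^1Y^\top X\,dt=\mathbb E\big[Q|_{t=1}-Q|_{t=0}\big]=0.\tag{A.1}$$

Fix $\theta\in\Theta$ and let $\tilde u=\pi(s,z)-\pi^*_\theta(s)$. Assumption 1 gives

$$\|\tilde u\|\le L_\pi\|z-\mu(\theta)\|+\delta_{train}.$$

Since $\tau_\theta$ is affine in $\ddot q$ and $\tau_0+F=\pi(s,z)$,

$$M_\theta(\ddot q-\alpha)=\tau_\theta(q,\dot q,\ddot q)-\pi^*_\theta(s)=Y\theta-F+\tilde u .$$

The left side has norm at most $(1+b|\theta|)\sqrt R$. Hence

$$(1+b|\theta|)\sqrt R\ \ge\ \|Y\theta-F\|-\|\tilde u\|.\tag{A.2}$$

If $F$ is a symmetry, (A.1) gives $\langle Y\theta,F\rangle=0$. Applying Cauchy–Schwarz to the vectors $(\|F\|,\,a|\theta|)$ and $(1,\,b\|F\|/a)$, we get

$$\|Y\theta-F\|\ \ge\ \sqrt{\|F\|^2+a^2|\theta|^2}\ \ge\ \frac{(1+b|\theta|)\,\|F\|}{\sqrt{1+b^2\|F\|^2/a^2}} .$$

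Substitute this into (A.2), divide by $1+b|\theta|\ge1$, and optimize over $\theta$. This proves (2).

If the family is conservative, (1) and (A.1) give $\langle Y\theta,\dot q\rangle=0$. Thus $\|Y\theta-F\|\ge|\langle F,\dot q\rangle|/\|\dot q\|$, and (A.2) yields (3).

Finally, under $\pi^*_0$ the equation of motion reads $M_0(\ddot q-\alpha)=-F$. ∎

**Proof of Corollary 1.** Let $\tilde q=q-q^*$ and $r=\ddot q-\alpha$. Then $\ddot{\tilde q}+k_d\dot{\tilde q}+k_p\tilde q=r$, and $\|r\|=O(\sqrt R)$. Stationarity gives

$$\langle\ddot{\tilde q},\dot{\tilde q}\rangle=\langle\dot{\tilde q},\tilde q\rangle=0,\qquad \langle\ddot{\tilde q},\tilde q\rangle=-\|\dot{\tilde q}\|^2 .$$

Pairing the equation with $\dot{\tilde q}$ gives $k_d\|\dot{\tilde q}\|\le\|r\|$. Pairing it with $\tilde q$ gives $k_p\|\tilde q\|^2\le\|\dot{\tilde q}\|^2+\|r\|\|\tilde q\|$. Therefore $\tilde q$, $\dot{\tilde q}$ and $\ddot{\tilde q}$ all have norm $O(\sqrt R)$.

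The function $Y$ is smooth and affine in $\ddot q$, and $\mathcal S$ is compact. It follows that

$$\|\dot q\|=V+O(\sqrt R),\qquad a\ge a^*-O(\sqrt R),$$

where $a^*>0$ is the value of $a$ on the reference.

If $\sqrt R>|\Delta|V$, the lower bound is immediate. Otherwise $\|F\|=|\Delta|V+O(\Delta^2)$, and $a\ge a^*/2$ for small $|\Delta|$. The bound then follows from (2).

For $\pi^*_0$ we have $\sqrt R=|\Delta|\|\dot q\|\le|\Delta|V+O(|\Delta|\sqrt R)$. For small $|\Delta|$ this gives the stated upper bound. ∎

### A.2 Alignment and Uniformity With Finitely Many Negatives

In this subsection and the next, implicit constants depend only on $d$ and $\lambda$. Let $\nu$ be the source law of $z$, let $\omega$ be the uniform law on the sphere, and let $W_1$ be the Wasserstein distance. Write $K\nu(\zeta)=\int K(\zeta,\xi)\,d\nu(\xi)$.

**Lemma A.1.** *If $N\ge e^{2/\lambda}$, then $\mathcal L_{align}\le4\lambda\mathcal G$. Moreover, $W_1(\nu,\omega)\to0$ as $N\to\infty$ and $\mathcal G\to0$, uniformly over encoders and window distributions.*

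*Proof.* Write $\ell=\log(1+Se^{v})$, where

$$S=\sum_je^{(z\cdot z_j-1)/\lambda}\ge1,\qquad v=\frac{|z-z^+|^2}{2\lambda}.$$

For $v\ge0$ the derivative in $v$ is at least $1/2$. Hence

$$\mathcal L\ \ge\ U_N(\nu)+\frac{\mathcal L_{align}}{4\lambda}.$$

This proves the first claim, and it also gives $U_N(\nu)\le U_N(\omega)+\mathcal G$.

Let $U(\nu)=\int\log K\nu\,d\nu$. The kernel $K$ is bounded above and away from zero. The variance bound for a sample mean therefore gives

$$U_N(\nu)=\log N-1/\lambda+U(\nu)+O(N^{-1/2}),$$

uniformly in $\nu$. Thus $U(\nu)\le U(\omega)+\mathcal G+O(N^{-1/2})$. Since $U$ is weakly continuous on a compact set of measures, it remains to show that $\omega$ is its unique minimizer. This fact is due to Wang and Isola (2020), and we include a short proof.

Expanding the exponential shows that $K$ is strictly positive definite on signed measures. Also, $K\omega$ is a constant $Z$ on the sphere. Every probability measure $\nu'$ therefore has $\iint K\,d\nu'd\nu'\ge Z$, with equality only for $\nu'=\omega$.

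Take $m=\int(K\nu)^{-1}d\nu$ and $d\nu'=d\nu/(m\,K\nu)$. The arithmetic–geometric mean inequality and the symmetry of $K$ give

$$Z\le\iint K\,d\nu'd\nu'\le\frac1{m^2}\iint\frac{K(\zeta,\xi)}{K\nu(\zeta)^2}\,d\nu(\xi)\,d\nu(\zeta)=\frac1m .$$

By Jensen's inequality, $U(\nu)\ge-\log m\ge\log Z=U(\omega)$. Equality forces $K\nu$ to be constant $\nu$-almost everywhere, and then $\nu=\nu'=\omega$. ∎

**Proof of Proposition 1.** In the source, $\mathbb E|z-\mu(\theta)|^2=\mathcal L_{align}/2$. By Lemma A.1, the law of $\mu(\theta)$ is therefore arbitrarily close to $\omega$ in $W_1$ when $N$ is large and $\mathcal G$ is small.

Suppose some point of the sphere had no centroid within distance $\eta$. This Wasserstein distance would then be at least $\eta/2$ times the $\omega$-measure of a cap of radius $\eta/2$. For suitable $N_1$ and $g_1$, every point of the sphere is thus within $\eta$ of a centroid.

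In a steady state $|z|=1$, so $\mathbb Ez$ is within $\|z-\mathbb Ez\|=\delta_e$ of the sphere. It is therefore within $\delta_e+\eta$ of a centroid. The triangle inequality gives $\delta\le2\delta_e+\eta$. ∎

### A.3 A Rao–Blackwell Lemma for InfoNCE

Averaging an encoder over nuisance variables takes it off the sphere and can harm uniformity, so the usual convexity argument does not apply. We use a perturbation instead.

**Lemma A.2.** *There are positive constants $N_0,g_0,C_0$, depending only on $d$ and $\lambda$, with the following property. Let $\hat w$ be a statistic that determines the source posterior of $\theta$ given $w$. If $N\ge N_0$ and an encoder has $\mathcal G\le g_0$, then there are a measurable set $G$ and a measurable map $\Phi$ such that, in the source,*

$$\mathbb P(\hat w\notin G)\le\mathcal L_{align},\qquad \mathbb E\big[|z-\Phi(\hat w)|^2\,\mathbf 1_{\hat w\in G}\big]\le C_0\big(\mathcal L-\inf\mathcal L\big).$$

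*Proof.* **1. The cost of one latent.** A window can occur as the anchor, as the positive, or as one of the negatives. For $\zeta$ in the closed unit ball, define

$$\Psi(\hat w,\zeta)=\mathbb E\big[\ell(\zeta,z^+,z_{1:N})+\ell(z^+,\zeta,z_{1:N})\,\big|\,w\big]+N\,\mathbb E\,\ell(z,z^+,\zeta,z_{2:N}).$$

The conditional law of $z^+$ given $w$ depends only on the posterior, so $\Psi$ is indeed a function of $\hat w$. Let $g=\mathbb E[z^+\mid w]$, which is also a function of $\hat w$. Up to terms that do not depend on $\zeta$,

$$\Psi=-\tfrac2\lambda\,g\cdot\zeta+A_1+A_2+A_3,$$

where $A_1,A_2,A_3$ come from the logarithm of the denominator in the three terms. We estimate their first two derivatives in $\zeta$, uniformly in $\hat w$ and $\zeta$.

- The derivatives of $A_1$ are expectations of Lipschitz functions of the sample means of $K$, $\nabla K$ and $\nabla^2K$. They are within $O(N^{-1/2})$ of the derivatives of $\log K\nu(\zeta)$.
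- The derivatives of $A_2$ are $O(1/N)$, because $\zeta$ enters only one of $N+1$ comparable summands.
- For $A_3$, let $\bar K$ be the denominator divided by $N$. Then $\nabla A_3=\mathbb E[\nabla_\zeta K(z,\zeta)/\bar K]$ and $\nabla^2A_3=\mathbb E[\nabla^2_\zeta K(z,\zeta)/\bar K]+O(1/N)$. Since $\mathbb E|\bar K-K\nu(z)|=O(N^{-1/2})$, these are within $O(N^{-1/2})$ of the derivatives of $\int K(\xi,\zeta)\,K\nu(\xi)^{-1}d\nu(\xi)$.

As $\nu\to\omega$, the two comparison functions converge in $C^2$ on the ball to radial functions, which are constant on the sphere. Set $c=1/(4\lambda)$. By Lemma A.1, we can choose $N_0\ge e^{2/\lambda}$ and $g_0$ so that, on the sphere,

$$\Psi(\hat w,\zeta)=-\tfrac2\lambda\,g\cdot\zeta+\psi(\hat w,\zeta),$$

where the gradient and Hessian of $\psi$ have norm at most $c$ throughout the ball.

**2. The best latent is unique.** Let $G=\{|g|\ge1/2\}$. Since $|g|\le1$ and $\mathbb E[z\cdot z^+]=\mathbb E[z\cdot g]$,

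$$\mathbb P(\hat w\notin G)\le2\,\mathbb E[1-|g|]\le2\big(1-\mathbb E[z\cdot z^+]\big)=\mathcal L_{align}.$$

Fix $\hat w\in G$ and let $\zeta^*$ minimize $\Psi$ on the sphere. The Lagrange condition is

$$\tfrac2\lambda g-\nabla\psi(\zeta^*)=\Lambda\zeta^*,$$

so $|\Lambda|\ge1/\lambda-c=3c$. Comparing $\zeta^*$ with $-\zeta^*$ gives $\frac4\lambda g\cdot\zeta^*\ge-2c$, so $\Lambda\ge-2c$. Hence $\Lambda\ge3c$. For every unit vector $\zeta$, Taylor's theorem now gives

$$\Psi(\hat w,\zeta)-\Psi(\hat w,\zeta^*)\ \ge\ \Lambda(1-\zeta\cdot\zeta^*)-\tfrac c2|\zeta-\zeta^*|^2\ \ge\ c\,|\zeta-\zeta^*|^2.\tag{A.3}$$

The minimizer is therefore unique. We denote it by $\Phi(\hat w)$. It is measurable because $\Psi$ is measurable in $\hat w$ and continuous in $\zeta$.

**3. Perturbation.** Let $z'=\Phi(\hat w)$ on $G$ and $z'=z$ elsewhere, and let $D=\mathbb E|z'-z|^2$. Consider the encoder that outputs $z'$ with probability $p$ and $z$ otherwise. Let $\phi(p)$ be its loss.

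The $N+2$ windows use independent coins, so $\phi$ is the diagonal of a multilinear function of $N+2$ probabilities. By the definition of $\Psi$ and by (A.3),

$$\phi'(0)=\mathbb E\big[\Psi(\hat w,z')-\Psi(\hat w,z)\big]\le-cD .$$

The second derivative is a sum of expected mixed differences of $\ell$, over ordered pairs $(i,j)$ of distinct arguments. Let $c_{ij}$ bound $\|\nabla_i\nabla_j\ell\|$ on the product of unit balls. By Cauchy–Schwarz, the $(i,j)$ term is at most $c_{ij}D$.

Every softmax weight in $\ell$ is at most $e^{2/\lambda}/N$. Thus $c_{ij}$ is $O(1)$ for the anchor and the positive, $O(1/N)$ for the anchor and a negative, and $O(1/N^2)$ for all other pairs. Summing gives $\phi''\le C_1D$, with $C_1$ independent of $N$.

For $p=\min(1,c/C_1)$ we obtain $\inf\mathcal L\le\phi(p)\le\mathcal L-cpD/2$. This proves the lemma with $C_0=2/(cp)$. ∎

### A.4 Blindness of Optimal Encoders

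**Proof of Theorem 2.** Let $\hat\theta=\Gamma^{-1}\int_0^HY^\top(dy-\tau_0\,dt)$. By the Cameron–Martin formula, the source likelihood is proportional to

$$\exp\!\Big(\sigma^{-2}\big(\theta^\top\Gamma\hat\theta-\tfrac12\theta^\top\Gamma\theta\big)\Big).$$

Hence $\hat w=(x,\hat\theta)$ determines the posterior. Given $(\theta,x)$, the estimate $\hat\theta$ has law $\mathcal N(\theta,\sigma^2\Gamma^{-1})$ in the source. In the target, its mean is shifted by $\Gamma^{-1}\int_0^HY^\top F\,dt$.

**Part 1.** Identify an encoder with a joint law of $(w,z)$ whose first marginal is the source law $P$. These joint laws form a weakly compact set. Because the marginal is fixed, weak convergence implies convergence of $\mathbb E[h(w)f(z)]$ for $h\in L^1(P)$ and continuous $f$.

The window laws $P_\theta$ are mutually equivalent, so we may take $h=dP_\theta/dP$. The law of $z$ given $\theta$ thus converges for every $\theta$. By dominated convergence, $\mathcal L$ is continuous, and so it attains its minimum.

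Next, choose a finitely supported $\nu$ with $U_N(\nu)$ arbitrarily close to $\min U_N$. Split $\mathbb R^k$ into slabs whose prior probabilities are the weights of $\nu$. Encode a window by the atom assigned to the slab that contains $\hat\theta$.

The slab boundaries have prior probability zero. As $H\to\infty$, the points $\hat\theta$ and $\theta$ therefore lie in the same slab with probability tending to one, and the loss tends to $U_N(\nu)$. Minimizers thus have $\mathcal G\to0$, and Lemma A.1 gives $\mathcal L_{align}\to0$.

**Part 2.** Take $H$ so large that $\min\mathcal G\le g_0/2$, and set $\varepsilon_0=g_0/2$. Lemma A.2 then applies to every encoder within $\varepsilon_0$ of the minimum.

Given $(\theta,x)$, the two Gaussian laws of $\hat\theta$ have Kullback–Leibler divergence at most $B_H^2/(2\sigma^2\kappa H)$. By Pinsker's inequality, they can be coupled to differ with probability at most $B_H/(2\sigma\sqrt{\kappa H})$. Extend this coupling to windows and latents through their conditional laws. The event

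$$\mathcal E=\{\hat w_S=\hat w_T\in G\}$$

has probability at least $1-\chi_H$.

For a minimizer, Lemma A.2 gives $z=\Phi(\hat w)$ almost surely on $\{\hat w\in G\}$ in the source. The target window law is absolutely continuous with respect to the source law, again by Cameron–Martin. The same identity therefore holds almost surely in the target. Thus $z_S=z_T$ on $\mathcal E$, which proves the bound.

If $F$ is a symmetry, $B_H$ is at most the diameter of the range of $Q$ on the compact set of Assumption 2. Together with part 1, this gives $\chi_H\to0$.

**Part 3.** Use the same coupling. Off $\mathcal E$ we have $|z_S-z_T|\le2$. On $\mathcal E$,

$$|z_S-z_T|\le|z_S-\Phi(\hat w_S)|\,\mathbf 1_{\hat w_S\in G}+|z_T-\Phi(\hat w_T)|\,\mathbf 1_{\hat w_T\in G}.$$

The first term has mean at most $\sqrt{C_0\varepsilon}$. Given $(\theta,x)$, the target-to-source likelihood ratio has second moment $\exp(\sigma^{-2}\int|F|^2dt)\le e^{J_H}$. By Cauchy–Schwarz, the second term has mean at most $\sqrt{C_0\varepsilon e^{J_H}}$. ∎

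**Remark A.1.** Theorem 2 also covers minimizers among deterministic encoders. Given $x$, choose a unit function $f\in L^2$ orthogonal to the columns of $Y$. In the source, $\int f\cdot(dy-\tau_0dt)$ is a nondegenerate Gaussian independent of $(\theta,\hat w)$. A deterministic encoder can use it to sample any conditional law of $z$ given $\hat w$. Deterministic and randomized encoders therefore have the same minimal loss.

### A.5 Hidden Forces

**Proof of Theorem 3.** **Part 1.** A total derivative integrates to zero over a period, which gives one direction.

Conversely, define $Q(q,\dot q)$ as the integral of $Y^\top F$ along the cubic path that joins $(0,0)$ to $(q,\dot q)$ in unit time. This function is smooth. Consider any motion from $(q,\dot q)$ to $(q',\dot q')$, and fix a return motion from its endpoint to $(0,0)$.

Form two loops. The first follows the cubic path to $(q,\dot q)$, then the given motion, then the return. The second follows the cubic path to $(q',\dot q')$, then the return. Both loop integrals vanish. The integral along the given motion is therefore $Q(q',\dot q')-Q(q,\dot q)$.

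**Part 2.** Let $F(q,\dot q)$ be a symmetry. For each load or spring force $P(q)$ there is a smooth scalar function $Q$ with

$$P\cdot F=\partial_qQ\cdot\dot q+\partial_{\dot q}Q\cdot\ddot q .$$

The left side does not involve $\ddot q$, so $Q$ depends only on $q$. Taking $P$ to be the $i$th coordinate vector gives $F_i=\nabla Q_i(q)\cdot\dot q$.

Taking $P=\nabla(q_iq_j)$ shows that the form $q_j\,dQ_i+q_i\,dQ_j$ is exact. Hence

$$dq_j\wedge dQ_i+dq_i\wedge dQ_j=0 .$$

For $i=j$, this says that $Q_i$ depends only on $q_i$. For $i\ne j$, it then says that $Q_i'(q_i)=Q_j'(q_j)$ everywhere. All these derivatives therefore equal one constant $\Delta$, and $F=\Delta\dot q$. Conversely, every such force is a symmetry by (1). ∎

### A.6 Tightness

**Proof of Theorem 4.** Identify $\mathbb R^2$ with $\mathbb C$ and take

$$\tau_\theta=\ddot q+c_0\dot q+\theta\,\overline{\ddot q},\qquad|\theta|\le\tfrac12 .$$

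The real-linear map $v\mapsto\theta\bar v$ is symmetric with eigenvalues $\pm|\theta|$. The family therefore varies only the mass matrix and is conservative, with $M_0=I$ and $b=1$.

Let $q^*=e^{it}$ and $k_p=k_d=1$, so that $\alpha=ie^{it}-\dot q-q$. Use the policy

$$\pi(s,z)=\alpha+c_0\dot q+z\,\bar\alpha .$$

It satisfies $\pi(s,\theta)=\pi^*_\theta(s)$ at every state.

The encoder reads the states and torques $u$ of the last $H$ time units. It fits

$$u-\ddot q-c_0\dot q=\hat\theta\,\overline{\ddot q}+\hat\Delta\,\dot q$$

by least squares over $\hat\theta\in\mathbb C$ and $\hat\Delta\in\mathbb R$. It outputs $z=\hat\theta+\rho\hat\Delta\,\dot q/\bar\alpha$, evaluated at the last state of the window. The second term is omitted if $\alpha=0$.

Along any motion $q=Ve^{it}$ with $V>0$, the three real regressors are linearly independent on every interval, so the fit is exact. In source domain $\theta$ the robot follows the reference with $z=\theta$. Thus $\mu(\theta)=\theta$ and $\delta_{train}=0$.

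In the target the exact fit is $(0,\Delta)$, so $z=\rho\Delta\dot q/\bar\alpha$. With $h=(1-\rho)\Delta$, the closed loop becomes $\ddot q-\alpha=-h\dot q$, that is,

$$\ddot q+(1+h)\dot q+q=ie^{it}.$$

This has the periodic solution $q=Ve^{it}$ with $V=1/(1+h)$. On it, $\alpha=(-1+ih)q$ has constant nonzero modulus, and $L_\pi=|\alpha|$.

The latent is a constant multiple of $e^{2it}$, with modulus $\rho\Delta V/|\alpha|\le\frac12$. Its mean is $0=\mu(0)$, so $\delta=\delta_e=|z|$. Since $\|F\|=\Delta V$,

$$L_\pi\delta=\rho\|F\|,\qquad\sqrt R=hV=(1-\rho)\|F\|.$$

Finally, $a=\|\ddot q\|=V$, so $b\|F\|/a=\Delta$. The two sides of (2) differ by $\Delta V\big(1-(1+\Delta^2)^{-1/2}\big)\le\Delta^3/2$. ∎
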